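# A Convergence Threshold for Variable V-Cycles with GSOR Smoothing for Stokes Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A generalised successive overrelaxation (GSOR) iteration is used as the smoother of a monolithic V-cycle for the Stokes problem, with more smoothing steps on coarser grids. We assume nested stable finite elements, refinement into similar elements, full regularity, and a pressure parameter below a mesh-independent bound. Let the $m$-th grid below the finest receive $\nu 2^{\lfloor\alpha\sqrt{m\log_2(m+1)}\rfloor}$ steps. If $\alpha>\sqrt2$, the spectral radius of the cycle tends to zero as $\nu\to\infty$, uniformly in the number of levels. The same holds for geometric growth with any ratio above one. The constant $\sqrt2$ cannot be lowered: for a channel problem with line relaxation, the symmetric cycle has unbounded spectral radius for every $\nu$ when $0<\alpha<\sqrt2$. In that example, arithmetic growth of the number of steps also fails.

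**AMS subject classifications**: 65F10, 65N55, 65N30

**Key words**: Saddle point problem, GSOR method, Uzawa smoother, variable V-cycle, convergence analysis.

## 1. Introduction

Stable discretisations of the Stokes equations lead to the saddle point problem

$$\begin{pmatrix}A&B\\-B^T&0\end{pmatrix}\begin{pmatrix}u\\p\end{pmatrix}=\begin{pmatrix}f_1\\-f_2\end{pmatrix},\tag{1.1}$$

where $A$ is symmetric positive definite and $B$ has full column rank. Solution methods are surveyed in Ref. [2]. Building on the GSOR method of Bai *et al.* [1], Huang & Ma [12] split $A=D-L-L^T$ into its diagonal and triangular parts and proposed the NSOR method

$$\begin{cases}u^+=u+\omega(D-\omega L)^{-1}(f_1-Au-Bp),\\ p^+=p+\tau Q^{-1}(B^Tu^+-f_2),\end{cases}\tag{1.2}$$

with $Q$ symmetric positive definite. Their purpose was to solve (1.1) without solving systems with $A$. To obtain a mesh-independent rate from such cheap steps, one uses them as a multigrid smoother.

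Multigrid methods for the whole system (1.1) go back at least to Verfürth [16]. Braess & Sarazin [4] and Schöberl & Zulehner [15] proved smoothing properties for block iterations. Inexact Uzawa smoothers, the family containing (1.2), were studied by Gaspar *et al.* [10] and Drzisga *et al.* [9]. A smoothing property gives W-cycle convergence by the standard argument [11]. V-cycle results were obtained by Kanschat & Mao [13] and Chen [8] for Schwarz smoothers that exploit divergence-free subspaces. The variable V-cycle, which smooths more often on coarser grids, was analysed for positive definite problems by Bramble & Pasciak [5] and Bramble *et al.* [6]. Kohl & Rüde [14] use it with an Uzawa smoother for more than $10^{12}$ unknowns. They add a fixed number of steps on each coarser grid, and report that the increase is needed for satisfactory convergence.

However, the standard argument says little about how fast the number of steps must grow. For $\nu_l$ steps on level $l$, it bounds the error operators by $\|E_l\|\le C\nu_l^{-1/2}+C_*\|E_{l-1}\|$, with $C_*\ge2$ in the usual mesh-dependent norm. This calls for geometric growth with ratio above $C_*^2\ge4$, which in two dimensions already exceeds linear work. In this article we determine the growth that guarantees convergence. With $J$ the finest level, consider

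$$\nu_l=\nu\,2^{\lfloor g(J-l)\rfloor},\qquad g(m)=\alpha\sqrt{m\log_2(m+1)}.\tag{1.3}$$

Under the finite element hypotheses of Section 2, and for $\tau$ below a bound independent of the mesh size and of the $\nu_l$, this schedule gives a level-independent convergence factor if $\alpha>\sqrt2$ and $\nu$ is large. So does geometric growth with any ratio above one. We then give an example satisfying the same hypotheses in which the symmetric cycle diverges for large $J$ if $0<\alpha<\sqrt2$. In that example the spectral radius grows at least linearly in $J$ for every increasing arithmetic schedule. To our knowledge, neither the sufficient conditions nor the lower bounds have appeared before.

We write $\|\cdot\|$ and $(\cdot,\cdot)$ for the $L^2$ norm and inner product, $|v|=\|\nabla v\|$, $\rho(\cdot)$ for the spectral radius, and $\mathrm i=\sqrt{-1}$. Positive constants $c,C$ never depend on the levels or on their number. The number of steps on the levels above $l$ is
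$$\Lambda_l=\sum_{l<j\le J}\nu_j .$$

Section 2 describes the method and its smoother, and Section 3 proves convergence. Section 4 contains the lower bounds, and Section 5 some concluding remarks.

## 2. The Variable V-Cycle

Let $\Omega$ be a $d$-dimensional polytope or a periodic channel. Let $X_l=V_l\times P_l\subset H_0^1(\Omega)^d\times L_0^2(\Omega)$, $0\le l\le J$, be nested finite element spaces with mesh sizes $h_l=2^{-l}h_0$. Put $a(u,v)=(\nabla u,\nabla v)$ and $b(v,p)=-(\operatorname{div}v,p)$. The symmetric form associated with (1.1) is
$$\mathscr A((u,p),(v,q))=a(u,v)+b(v,p)+b(u,q).$$
Fix a weight $\varrho$, bounded above and away from zero and independent of $l$. For $e=(u,p)$, define
$$\|u\|_l=h_l^{-1}\|\varrho^{1/2}u\|,\qquad \|e\|_l^2=\|u\|_l^2+\tau^{-1}\|p\|^2,\qquad r_l(e)=\sup_{0\ne y\in X_l}\frac{\mathscr A(e,y)}{\|y\|_l}.$$
Thus $r_l$ measures the residual. The energy norm is given by $\|e\|_X^2=|u|^2+\|p\|^2$.

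On level $l$, let $M_l(v,w)=w^T(D/\omega-L)v$, and let $Q_l$ be the form of $Q$. One step of (1.2) maps the error $(u,p)$ to $(u^+,p^+)$, where

$$M_l(u^+-u,w)=-a(u,w)-b(w,p),\qquad Q_l(p^+-p,q)=\tau\,b(u^+,q)\tag{2.1}$$

for all $(w,q)\in X_l$. The analysis uses only the following hypotheses.

**(H1)** We have $|v|\le C\|v\|_l$ on $V_l$, and $\mathscr A$ is nondegenerate on each $X_l$. The $\mathscr A$-orthogonal projections $R_l$ onto $X_l$ satisfy
$$\|e-R_{l-1}e\|_l\le Cr_l(e),\qquad e\in X_l.$$

**(H2)** For $v,w\in V_l$,
$$|M_l(v,w)|\le C\|v\|_l\|w\|_l,\qquad 2M_l(v,v)-|v|^2\ge c\|v\|_l^2,\qquad \big|M_l(v,v)-\|v\|_l^2\big|\le C\|v\|_l|v|.$$
There are also symmetric forms $Z_l,Z_l'$ with
$$|M_l(v,w)-Z_l(v,w)|+|M_l(w,v)-Z_l'(v,w)|\le C\|v\|_l|w|.$$

**(H3)** The form $Q_l$ is symmetric, $c\|p\|^2\le Q_l(p,p)\le C\|p\|^2$ on $P_l$, and
$$\big|Q_l(p,p)-\|p\|^2\big|\le C\|p\|\sup_{0\ne w\in V_l}b(w,p)/\|w\|_l .$$

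Hypothesis (H1) consists of the usual inverse inequality and approximation property. It holds for uniformly inf-sup stable pairs on quasi-uniform meshes if the Stokes problem with an $L^2$ force is $H^2\times H^1$ regular [9, 16]. Hypothesis (H3) is trivial for the pressure mass matrix. For Taylor–Hood elements satisfying the inequality $h_l\|\nabla p\|\le C\sup_w b(w,p)/\|w\|_l$ of Ref. [3], it also holds for the lumped mass matrix.

Hypothesis (H2) holds for every $0<\omega<2$ and every ordering of the unknowns, if the velocity uses Lagrange elements and each element is refined into $2^d$ similar ones. To see this, note that $2M_l(v,v)-|v|^2=(2/\omega-1)v^TDv$ and that $v^TDv$ is equivalent to $h_l^{-2}\|v\|^2$. The entries of $D/\omega-L$ are $O(h_l^{d-2})$, and they couple only values of one velocity component in a common element. This gives the first two inequalities. It also shows that the diagonal matrices of column sums and row sums serve as $Z_l$ and $Z_l'$.

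For the remaining inequality, let $t_T$ be the sum of those entries of the scalar stiffness matrix of an element $T$ that are retained in $D$. By similarity,
$$\varrho|_T=(1/\omega-1/2)\,h_l^2t_T/\operatorname{vol}(T)$$
defines the same function on all levels. Replacing $v$ by its mean on each element changes both $(1/\omega-1/2)v^TDv$ and $\|v\|_l^2$ by $O(\|v\|_l|v|)$, and makes them equal. The same argument covers line relaxation for bilinear elements on a uniform square grid, where $D$ is block diagonal.

We call an error map on $X_l$ *admissible* if it consists of one velocity sweep, with $M_l$ or its transpose, and one pressure update, in either order. With respect to $\mathscr A$, the two sweeps are adjoint to each other and the pressure update is self-adjoint. Hence the $\mathscr A$-adjoint $S^\dagger$ of an admissible map $S$ is admissible.

**The variable V-cycle.** Choose positive integers $\nu_l$ and admissible maps $S_l,T_l$ for $1\le l\le J$. On level $0$, solve exactly. On level $l\ge1$, apply $\nu_l$ steps of $T_l$, correct by one cycle on level $l-1$, and apply $\nu_l$ steps of $S_l$. The error operators are

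$$E_0=0,\qquad E_l=S_l^{\nu_l}\,(I-R_{l-1}+E_{l-1}R_{l-1})\,T_l^{\nu_l}.\tag{2.2}$$

The cycle is *symmetric* if $T_l=S_l^\dagger$ for all $l$.

For $e=(u,p)\in X_l$ we shall use

$$\|e\|_l\le\|e\|_{l+1}\le2\|e\|_l,\qquad r_l(e)\le C\|e\|_l,\qquad |u|^2\le\|e\|_l\,r_l(e),\tag{2.3}$$

$$r_{l-1}(R_{l-1}e)\le2r_l(e),\qquad r_{l+1}(e)\le Cr_l(e).\tag{2.4}$$

The bound on $|u|^2$ follows by testing with $(u,-p)$. For the last inequality, use $\mathscr A(e,y)=\mathscr A(e,R_ly)$ and the bound $\|R_ly\|_l\le C\|y\|_{l+1}$ on $X_{l+1}$, which follows from (H1).

We cannot afford to lose a constant factor on each level. The next lemma therefore gives a norm that the smoother does not increase, and which is close to $\|\cdot\|_l$ when the residual is small.

**Lemma 2.1.** *Assume (H1)–(H3). There is a level-independent $\tau_*>0$ with the following property. For $0<\tau\le\tau_*$ and every admissible map $S$ on $X_l$, there is a norm $[\cdot]_l$, uniformly equivalent to $\|\cdot\|_l$, such that for $e\in X_l$ and integers $t\ge0$,*

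$$\big|[e]_l-\|e\|_l\big|\le C\big(\|e\|_l\,r_l(e)\big)^{1/2},\tag{2.5}$$

$$\|Se-e\|_l\le Cr_l(e),\qquad r_l(S^te)\le Cr_l(e),\qquad c\,t\,r_l(S^te)^2\le[e]_l^2-[S^te]_l^2.\tag{2.6}$$

*The constants may depend on $\tau$, but not on $t$.*

*Proof.* First let $S$ be given by (2.1), and put $\dot u=u^+-u$ and $\dot p=p^+-p$. Until $\tau_*$ has been chosen, constants are independent of $\tau$. The pressure equation gives $\|\dot p\|\le C\tau|u^+|$. Testing (2.1) with $(\dot u,\dot p)$ yields
$$\mathscr A(Se,Se)-\mathscr A(e,e)=|\dot u|^2-2M_l(\dot u,\dot u)+\frac2\tau Q_l(\dot p,\dot p)\le-c\|\dot u\|_l^2+C\tau|u^+|^2.$$
Let $\Phi(e)=Z_l(u,u)+\tau^{-1}Q_l(p,p)$. Testing with $(u^+,p)$ and using (H2) yields
$$\begin{aligned}\Phi(Se)-\Phi(e)&=-Z_l(\dot u,\dot u)+\tau^{-1}Q_l(\dot p,\dot p)-2|u^+|^2+O(\|\dot u\|_l|u^+|)\\&\le C\|\dot u\|_l^2-(1-C\tau)|u^+|^2.\end{aligned}$$
Define $[e]_l^2=\Phi(e)+K\mathscr A(e,e)$. Then
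$$[e]_l^2\ge\|u\|_l^2-C\|u\|_l|u|+\tfrac12K|u|^2+(c/\tau-CK)\|p\|^2.$$
Choose first $K$ large and then $\tau_*$ small. For each fixed $\tau\le\tau_*$, the last three estimates show that $[\cdot]_l$ is a norm equivalent to $\|\cdot\|_l$, and that

$$[e]_l^2-[Se]_l^2\ge c\|Se-e\|_l^2.\tag{2.7}$$

By (2.1),
$$\mathscr A(e,(w,q))=-M_l(\dot u,w)+\tau^{-1}Q_l(\dot p,q)-b(\dot u,q).$$
The right side is a bounded block triangular form with uniformly invertible diagonal blocks. Thus $r_l(e)$ is equivalent to $[Se-e]_l$. Since $[S^t(Se-e)]_l$ is nonincreasing in $t$, the first two inequalities in (2.6) follow. Summing (2.7) over $t$ steps gives the third.

Next, $\sup_w b(w,p)/\|w\|_l\le r_l(e)+C|u|$, so (H2) and (H3) give
$$\big|[e]_l^2-\|e\|_l^2\big|\le C\|e\|_l\big(|u|+r_l(e)\big).$$
With (2.3), this proves (2.5).

The hypotheses are unchanged when $M_l$ is transposed. Finally, suppose that the pressure update $U$ comes first. Then $S=U^{-1}\tilde SU$, with $\tilde S$ of the kind already treated. Since $\|U^{\pm1}e-e\|_l\le Cr_l(e)$, all assertions carry over on taking the norm of $\tilde S$ evaluated at $Ue$. □

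## 3. Convergence Analysis

In this section we assume (H1)–(H3), fix $0<\tau\le\tau_*$, and require

$$\sum_{l=1}^J\nu_l^{-1/4}\le1.\tag{3.1}$$

In Lemma 3.1 and Theorem 3.1, the constants are otherwise independent of the $\nu_l$. For $l\le k$, let
$$F_{k,l}=S_k^{\nu_k}\cdots S_l^{\nu_l}:X_l\to X_k.$$
The next lemma shows that an error may double on each level, but its residual keeps the reduction achieved on the level where it started.

**Lemma 3.1.** *For any admissible maps $S_j$ and any $e_l\in X_l$,*

$$\|F_{k,l}e_l\|_k\le C2^{k-l}\|e_l\|_l,\tag{3.2}$$

$$r_k\Big(\sum_{l=1}^kF_{k,l}e_l\Big)^2\le C\sum_{l=1}^k\frac{\|e_l\|_l^2}{\nu_l}.\tag{3.3}$$

*Proof.* Put $z_{l-1}=e_l$, $z_j=S_j^{\nu_j}z_{j-1}$ and $x_j=[z_{j-1}]_j$. By (2.4) and (2.6),
$$[z_j]_j\le x_j,\qquad r_j(z_j)+r_{j+1}(z_j)\le C\nu_j^{-1/2}x_j.$$
Applying (2.5) on levels $j+1$ and $j$, we obtain
$$x_{j+1}\le2\|z_j\|_j+C\nu_j^{-1/4}x_j\le2(1+C\nu_j^{-1/4})x_j.$$
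With (3.1), this proves (3.2).

We prove (3.3) by duality. Given $y\in X_k$, put $y_{k+1}=y$ and
$$y_j=(S_j^\dagger)^{\nu_j}R_jy_{j+1},\qquad j=k,\dots,1.$$
Using the norms that belong to $S_j^\dagger$, now let $x_j=[R_jy_{j+1}]_j$ and $\bar x_j=[y_j]_j$. Then $c\nu_jr_j(y_j)^2\le x_j^2-\bar x_j^2$. By (H1),
$$\|R_{j-1}y_j\|_{j-1}\le\|R_{j-1}y_j\|_j\le\|y_j\|_j+Cr_j(y_j).$$
Together with (2.4) and (2.5), this gives
$$x_{j-1}\le\bar x_j+C\nu_j^{-1/4}x_j.$$
Hence $x_j\le C\|y\|_k$ for all $j$, and $x_{j-1}^2-\bar x_j^2\le C\nu_j^{-1/4}\|y\|_k^2$. Telescoping yields
$$\sum_{j=1}^k\nu_jr_j(y_j)^2\le C\|y\|_k^2.$$
Finally,
$$\mathscr A\Big(\sum_lF_{k,l}e_l,\,y\Big)=\sum_l\mathscr A(e_l,y_l)\le\sum_l\|e_l\|_l\,r_l(y_l),$$
and the Cauchy–Schwarz inequality gives (3.3). □

**Theorem 3.1.** *Assume (H1)–(H3), $0<\tau\le\tau_*$ and (3.1). Let $n_l\ge0$ be integers such that $l+n_l$ is nondecreasing in $l$. Then the variable V-cycle, symmetric or not, satisfies*

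$$\rho(E_J)\le\varepsilon:=C\Big(\max_{1\le l\le J}\frac{\Lambda_{l+n_l}}{\nu_l}+\sum_{1\le l\le j\le J}\frac{2^{n_j}}{\sqrt{\nu_l}}\Big).\tag{3.4}$$

*Moreover, $\|E_J^t\|_X\le C\Lambda_0^2\,\varepsilon^{t-1}$ for all $t\ge1$.*

*Proof.* We expand (2.2) as a sum over the levels, as in Brenner's additive theory [7]. Let $W_l=(I-R_{l-1})X_l$, and equip $W=W_1\times\dots\times W_J$ with the norm $\|e\|_W^2=\sum_l\|e_l\|_l^2$. By (H1), the map $I-R_{l-1}$ is uniformly bounded on $X_l$, and

$$\|z\|_l\le Cr_l(z)\le C\sup_{0\ne z'\in W_l}\frac{\mathscr A(z,z')}{\|z'\|_l},\qquad z\in W_l.\tag{3.5}$$

Let $Fe=\sum_lF_{J,l}e_l$. Define $F'_{k,l}$ and $F'$ in the same way from $S_j'=T_j^\dagger$. Let $F'^\dagger:X_J\to W$ be the adjoint of $F'$, where $W$ carries the form $\sum_l\mathscr A(e_l,e_l')$. Then (2.2) reads $E_J=FF'^\dagger$. Thus $E_J$ has the same nonzero eigenvalues as $G=F'^\dagger F$, which is characterised by

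$$\sum_l\mathscr A((Ge)_l,e_l')=\mathscr A(Fe,F'e'),\qquad e,e'\in W.\tag{3.6}$$

By (3.5), it suffices to bound the right side when $\|e\|_W=\|e'\|_W=1$.

By (2.6), one pair of steps on level $k$ changes $\mathscr A(z,z')$ by
$$\big|\mathscr A(S_kz-z,S_k'z')+\mathscr A(z,S_k'z'-z')\big|\le Cr_k(z)r_k(z').$$
For $z,z'\in X_{k-1}$, it follows from (2.4) and (2.6) that

$$\big|\mathscr A(S_k^{\nu_k}z,S_k'^{\,\nu_k}z')-\mathscr A(z,z')\big|\le C\nu_k\,r_{k-1}(z)\,r_{k-1}(z').\tag{3.7}$$

Put $s(l)=\min\{J,l+n_l\}$. We cut the term with indices $(l,j)$ at level $s=s(\max\{l,j\})$ and telescope over the finer levels. This gives
$$\mathscr A(Fe,F'e')=\sum_{l,j}\mathscr A(F_{s,l}e_l,F'_{s,j}e_j')+\sum_{k=2}^J\Big(\mathscr A(S_k^{\nu_k}z_k,S_k'^{\,\nu_k}z_k')-\mathscr A(z_k,z_k')\Big),$$
where
$$z_k=\sum_{s(l)<k}F_{k-1,l}e_l,\qquad z_k'=\sum_{s(l)<k}F'_{k-1,l}e_l'.$$
For $l\le j$, Lemma 3.1 bounds a term of the first sum in modulus by
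$$r_s(F_{s,l}e_l)\,\|F'_{s,j}e_j'\|_s\le C\nu_l^{-1/2}2^{n_j}.$$
The case $l>j$ is symmetric. For the second sum, (3.3) gives
$$\sum_k\nu_k\,r_{k-1}(z_k)^2\le C\sum_l\frac{\Lambda_{s(l)}}{\nu_l}\|e_l\|_l^2\le C\max_l\frac{\Lambda_{l+n_l}}{\nu_l},$$
and the same holds for $z_k'$. By (3.7) and the Cauchy–Schwarz inequality, $\|G\|_W\le\varepsilon$. This proves (3.4).

For the last assertion, let $z=(u,p)=F_{J,l}e_l$ with $\|e_l\|_l=1$. Each step above level $l$ changes the pressure by at most $C\nu_l^{-1/2}$, so $\|p\|\le C(1+\Lambda_l\nu_l^{-1/2})$. By (3.7), $|\mathscr A(z,z)|\le C(1+\Lambda_l/\nu_l)$. Since $|u|^2=\mathscr A(z,z)-2b(u,p)$, we get $\|z\|_X\le C(1+\Lambda_l\nu_l^{-1/2})$.

Summing over $l$ gives $\|Fe\|_X\le C\Lambda_0\|e\|_W$. The same bound for $F'$ and (3.5) give $\|F'^\dagger y\|_W\le C\Lambda_0\|y\|_X$. The result follows from $E_J^t=FG^{t-1}F'^\dagger$. □

The factor $\Lambda_0^2$ comes only from the first descent and the last ascent. If these are performed without smoothing, they become the maps $y\mapsto((R_l-R_{l-1})y)_l$ and $e\mapsto\sum_le_l$, each of norm $O(\sqrt J)$. The error operator of $t$ cycles then has energy norm at most $CJ\varepsilon^{t-1}$.

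**Corollary 3.1.** *Assume (H1)–(H3) and $0<\tau\le\tau_*$. Let $\beta>1$ and $\nu_l=\lceil\nu\beta^{J-l}\rceil$. For all sufficiently large $\nu$,*
$$\sup_J\rho(E_J)\le C_\beta\,\nu^{-\ln\beta/(2\ln2\beta)}.$$

*Proof.* Condition (3.1) holds for large $\nu$. With all $n_l$ equal to $n$, the bound (3.4) is at most $C_\beta(\beta^{-n}+2^n\nu^{-1/2})$. Take $n=\lfloor\log_{2\beta}\sqrt\nu\rfloor$. □

**Corollary 3.2.** *Assume (H1)–(H3) and $0<\tau\le\tau_*$. Let $g$ be as in (1.3) with $\alpha>\sqrt2$, and let $\frac12\nu2^{g(J-l)}\le\nu_l\le\nu2^{g(J-l)}$. Then*
$$\lim_{\nu\to\infty}\ \sup_J\rho(E_J)=0.$$

*Proof.* Again (3.1) holds for large $\nu$. Choose $\gamma<1/2$ with $\gamma\alpha^2>1$. With $m=J-l$, put
$$n_l=n+\lfloor\min\{m,\gamma g(m)\}\rfloor,\qquad n=\lfloor\tfrac14\log_2\nu\rfloor.$$
The function $g$ is concave, being a multiple of the geometric mean of two nonnegative concave functions. Hence $\min\{m,\gamma g(m)\}$ has slope at most one, and $l+n_l$ is nondecreasing. The double sum in (3.4) is at most
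$$C\nu^{-1/4}\sum_{m\ge0}(m+1)2^{-(1/2-\gamma)g(m)}\le C\nu^{-1/4}.$$
For $m\ge1$,

$$g(m)g'(m)=\tfrac12\alpha^2\log_2(m+1)+O(1),\qquad g'(m)\asymp\sqrt{\log_2(m+1)/m}.\tag{3.8}$$

Concavity gives $g(m-t)\le g(m)-tg'(m)$. Therefore
$$\frac{\Lambda_{l+n_l}}{\nu_l}\le2\sum_{t>n_l}2^{-tg'(m)}\le\frac{C\,2^{-n_lg'(m)}}{g'(m)}\le C\,2^{-cn/\sqrt m}\,m^{(1-\gamma\alpha^2)/2}\le Cn^{1-\gamma\alpha^2}.$$
For $m=0$ the left side vanishes. Both terms in (3.4) thus tend to zero uniformly in $J$. □

Suppose that a smoothing step on level $l$ costs $O(\dim X_l)$. One cycle then costs $O(\nu\dim X_J)$ in Corollary 3.2, and also in Corollary 3.1 if $\beta<2^d$.

## 4. Sharpness of the Threshold

We now show that the first term in (3.4) reflects a real instability.

**Example 4.1.** Let $\Omega=(0,1)\times(\mathbb R/\mathbb Z)$, with no-slip walls at $x_1=0$ and $x_1=1$. On level $l$, the pressure is piecewise constant on $K_l\times K_l$ squares, where $K_l=2^lK_0$ and $K_0\ge2$ is fixed. The velocity is continuous and piecewise bilinear on the grid of half the width. This is the stable $Q_1\mathrm{iso}Q_2$–$Q_0$ pair.

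Let $S_l$ be (1.2) with $\omega=1$, with $Q$ the mass matrix, and with the velocity lines $x_1=\text{const}$ as blocks. The lines through the centres of the pressure cells are relaxed first, and those along their edges second. Take $T_l=S_l^\dagger$. By the discussion in Section 2, (H1)–(H3) hold.

The pairs $u=(u_1(x_1),0)$, $p=p(x_1)$ form a subspace that is invariant under the smoothers. It is also invariant under the projections $R_l$, because testing such a pair with an element of $X_l$ is the same as testing it with the $x_2$-average of that element. For a lower bound on $\rho(E_J)$, we may work in this subspace.

Let $Y_l$ be the space of step functions with mean zero on $K_l$ equal cells of $(0,1)$, and let $\Pi_l$ be the orthogonal projection onto it. In the variable $w=-u_1'$,
$$X_l=Y_{l+1}\times Y_l,\qquad\mathscr A((w,p),(w,p))=\|w\|^2+2(w,p).$$
One step of $S_l$ consists of

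$$w\leftarrow\Pi_lw,\qquad w\leftarrow w-O_l(w+p),\qquad p\leftarrow p+\tau\Pi_lw.\tag{4.1}$$

Here $O_l$ is the orthogonal projection onto the derivatives of the velocity hat functions centred at the interior cell edges.

**Lemma 4.1.** *Let $\xi\in Y_l\ominus Y_{l-1}$ have norm one, and let $z=F_{J,l}(\xi,-\xi)$. Then $\rho(E_J)\ge|\mathscr A(z,z)|$.*

*Proof.* A pair $(w,p)\in X_l$ lies in $W_l$ exactly when $\Pi_{l-1}w=0$ and $\Pi_l(w+p)=0$. So the elements of $W_l$ are
$$e_l=(\xi_l+\eta_l,-\xi_l),\qquad\xi_l\in Y_l\ominus Y_{l-1},\quad\eta_l\in Y_{l+1}\ominus Y_l,$$
and $\mathscr A(e_l,e_l)=\|\eta_l\|^2-\|\xi_l\|^2$. The first operation in (4.1) annihilates $(\eta_l,0)$, so $Fe$ depends only on the $\xi_l$.

Identity (3.6) is algebraic and does not need (3.1). With $F'=F$, it shows that $G$ is block diagonal. Its $\eta$-block is zero, and its $\xi$-block is the symmetric matrix of the form $-\mathscr A(Fe,Fe)$. The spectral radius of that block is at least the modulus of any Rayleigh quotient. □

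We evaluate this form by a cosine expansion. Let $1\le k<K_j$ and $\theta=\pi k/K_j$. On a cell of level $j$ with centre $x$, let $\varphi_{j,k}$ equal $\sqrt2\cos\pi kx$. Let $\psi_{j,k}$ equal $\sqrt2\sin\pi kx$ on the left half of the cell and its negative on the right half. The $\varphi_{j,k}$ form an orthonormal basis of $Y_j$, and the $\psi_{j,k}$ are orthonormal in $Y_{j+1}\ominus Y_j$. With $k'=K_{j+1}-k$, the addition formulas give

$$\begin{aligned}\varphi_{j,k}&=\cos\tfrac\theta4\,\varphi_{j+1,k}-\sin\tfrac\theta4\,\varphi_{j+1,k'},\\ \psi_{j,k}&=\sin\tfrac\theta4\,\varphi_{j+1,k}+\cos\tfrac\theta4\,\varphi_{j+1,k'},\\ O_j\varphi_{j,k}&=\sin^2\tfrac\theta2\,\varphi_{j,k}-\tfrac12\sin\theta\,\psi_{j,k}.\end{aligned}\tag{4.2}$$

Let $w_k,p_k$ be the coefficients of $\varphi_{j,k}$ in $w,p$. We call
$$\zeta=\sqrt\tau\,w_k+\mathrm i\,\theta p_k/2$$
the *amplitude* of mode $k$ on level $j$.

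**Lemma 4.2.** *Let $0<\tau<2$.*

*(a) The amplitude $\zeta_t$ after $t$ steps on one level satisfies*
$$|\zeta_t|\le(1+C\theta)|\zeta_0|,\qquad\zeta_t=e^{\mathrm it\sqrt\tau\theta/2}\zeta_0+O(\theta+t\theta^2)|\zeta_0|.$$
*If $\theta\ge\pi/2$, then $|\zeta_t|\le Ce^{-ct}|\zeta_0|$.*

*(b) Let $\zeta_-$ and $\zeta$ be the amplitudes before and after the last step on level $j$. On level $j+1$, mode $k$ starts with amplitude*
$$\operatorname{Re}\zeta+\tfrac{\mathrm i}2\operatorname{Im}\zeta+O(\theta|\zeta_-|),$$
*and its pressure coefficient is multiplied by $\cos(\theta/4)$. Mode $k'$ starts with amplitude $O(|\zeta_-|)$.*

*Proof.* Put $\sigma=\sin^2(\theta/2)$. By (4.1) and (4.2), a step multiplies $(w_k,p_k)^T$ by
$$\begin{pmatrix}1-\sigma&-\sigma\\\tau(1-\sigma)&1-\tau\sigma\end{pmatrix}.$$
Its determinant is $1-\sigma$, and its trace $2-(1+\tau)\sigma$ has modulus less than $2-\sigma$. Both eigenvalues therefore lie in the open unit disc for $0<\theta\le\pi$. By compactness, (a) holds when $\theta$ is bounded away from zero.

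For small $\theta$, in the coordinates $(\operatorname{Re}\zeta,\operatorname{Im}\zeta)$ the matrix is
$$I+\frac{\sqrt\tau\theta}2\left(\begin{pmatrix}0&-1\\1&0\end{pmatrix}+O(\theta)\right).$$
A similarity $I+O(\theta)$ turns this into multiplication by a complex number $\lambda=e^{\mathrm i\sqrt\tau\theta/2}+O(\theta^2)$, with $|\lambda|^2=1-\sigma\le1$. This completes (a).

The last step also leaves a multiple of $\psi_{j,k}$ in $w$. Its coefficient is $\frac12\sin\theta\,(w_k+p_k)$, evaluated before that step, and so is $O(|\zeta_-|)$. The first two identities in (4.2) now give (b). □

Thus smoothing rotates a low mode, and each change of level halves its imaginary part. If the rotations are multiples of $\pi$, a real amplitude passes through these levels without loss.

**Theorem 4.1.** *In Example 4.1, let $0<\tau<2$. Suppose that $\nu_j$ is nonincreasing in $j$ and that $\nu_j\ge c_0(J-j)$ for some $c_0>0$. There are $\delta,c,C>0$, depending only on $\tau$ and $c_0$, with the following property. Let $l\ge1$, $n\ge0$ and $s=l+n<J$, and put $\kappa_j=2^{s-j}\nu_j/\nu_s$. If $\nu_{s+1}\ge\nu_s/2$ and*

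$$\frac{4^n\nu_l}{\nu_s^2}+\frac{\nu_l}{K_l}+\sum_{l\le j<s}\operatorname{dist}(\kappa_j,2\mathbb Z)\le\delta,\tag{4.3}$$

*then*

$$\rho(E_J)\ge c\,\frac{4^n\Lambda_s}{\nu_s^2}-C.\tag{4.4}$$

*Proof.* Let $k$ be an integer nearest to $K_s/(\sqrt\tau\nu_s)$, and put $\theta_j=\pi k/K_j$. For small $\delta$, condition (4.3) gives $1\le k<K_{l-1}$ and

$$\theta_j\asymp\frac{2^{s-j}}{\nu_s},\qquad\sum_{j\ge l}(\theta_j+\nu_j\theta_j^2)\le C\sqrt\delta,\qquad\frac{\sqrt\tau\nu_j\theta_j}2=\frac{\pi\kappa_j}2+O\Big(\frac{\nu_j}{K_j}\Big).\tag{4.5}$$

Apply Lemma 4.1 with $\xi=\psi_{l-1,k}$. In terms of the final coefficients on level $J$,

$$\rho(E_J)\ge\mathscr A(z,z)\ge2\sum_qw_qp_q.\tag{4.6}$$

*The mode $k$.* Its initial amplitude is $\sqrt\tau\sin(\theta_l/2)(1+O(\theta_l))$. We compare its amplitude, divided by $\sqrt\tau\sin(\theta_l/2)$, with an ideal sequence starting from $1$. On level $j$ the ideal sequence turns through an angle $\gamma_j$ in $\nu_j$ equal steps, and between levels its imaginary part is halved. For $j<s$, let $\gamma_j$ be the multiple of $\pi$ nearest to $\pi\kappa_j/2$. For $j\ge s$, let $\gamma_j=\pi\kappa_j/2$.

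The ideal maps are nonexpansive, and the true amplitude grows by at most $\prod_j(1+C\theta_j)\le C$. Hence Lemma 4.2, (4.3) and (4.5) show that the two sequences differ by at most $C\sqrt\delta$ at every step.

The ideal sequence enters level $s$ at $\pm1$ and leaves it at $\pm\mathrm i$, since $\gamma_s=\pi/2$. We have $\pi/8\le\gamma_{s+1}\le\pi/4$ and $\sum_{j\ge s+2}\gamma_j\le\pi/4$. Changing the sign of $\xi$ if necessary, we may assume that it leaves level $s+1$ at $\frac12e^{\mathrm i(\gamma_{s+1}-\pi/2)}$.

From then on its argument $\phi$ stays in $[-3\pi/8,\pi/4]$. Halving the imaginary part leaves the real part unchanged. During a rotation, the logarithm of the real part has derivative $-\tan\phi\ge-1$ with respect to the angle. The real part therefore remains at least $\frac12\cos(3\pi/8)e^{-\pi/4}$.

For small $\delta$, it follows that $c\theta_l\le w_k\le C\theta_l$ from the end of level $s+1$ onwards. At the end of that level, $|p_k|\le C\theta_l/\theta_{s+1}\le C\theta_l\nu_s$. Each later step adds $\tau w_k$ to $p_k$, and the factors $\cos(\theta_j/4)$ have a product bounded away from zero. Thus on level $J$,
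$$w_kp_k\ge c\theta_l^2\Lambda_{s+1}-C\theta_l^2\nu_s\ge c\,4^n\Lambda_s/\nu_s^2-C.$$

*The other modes.* Every other excited mode $q$ first appears on a level $j\ge l$, where its angle exceeds $\pi/2$. Let $\mu_q$ be the modulus of its amplitude before the last step on that level. Define $\mu_k$ in the same way on level $l$, and put $\mu_q=0$ for modes that are never excited.

By Lemma 4.2, all later amplitudes of mode $q$ are at most $C\mu_q$ in modulus. A mode first appearing on level $j>l$ has the single parent $K_j-q$, and
$$\mu_q\le Ce^{-c\nu_j}\mu_{K_j-q}.$$
On level $l$ itself, $\mu_{K_l-k}\le Ce^{-c\nu_l}$. The sums $H_j=\sum_{q<K_j}\mu_q^2$ therefore satisfy
$$H_l\le C,\qquad H_j\le(1+Ce^{-c\nu_j})H_{j-1}.$$
Since $\nu_j\ge c_0(J-j)$, they are bounded.

For a mode $q\ne k$ first appearing on level $j$, the final coefficients satisfy $|w_q|\le C\mu_q$ and $|p_q|\le C\mu_q(1+\Lambda_j)$. Also $\Lambda_j\le(J-j)\nu_j\le\nu_j^2/c_0$. Consequently
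$$\sum_{q\ne k}|w_qp_q|\le C\sum_{j\ge l}(1+\nu_j^2)e^{-c\nu_j}\le C.$$
Substituting both estimates into (4.6) proves (4.4). □

**Corollary 4.1.** *In Example 4.1, fix $0<\tau<2$ and a positive integer $\nu$. The following bounds hold for all sufficiently large $J$, with $c>0$ independent of $J$.*

*(a) For the schedule (1.3) with $0<\alpha<\sqrt2$,*
$$\rho(E_J)\ge c\,J^{(2-\alpha^2)/4}/\sqrt{\ln J}.$$

*(b) For $\nu_l=\nu2^{\lfloor\alpha\log_2(J-l+1)\rfloor}$ with any $\alpha\ge1$, we have $\rho(E_J)\ge cJ$.*

*(c) For $\nu_l=\nu+\nu'(J-l)$ with any positive integer $\nu'$, we have $\rho(E_J)\ge cJ$.*

*Proof.* Take $s=\lceil J/2\rceil$ and $m=J-s$. All three schedules satisfy the standing assumptions of Theorem 4.1, and $\nu_{s+1}\ge\nu_s/2$ for large $J$. Let $n$ be the largest integer with $4^n\nu_{s-n}\le\frac12\delta\nu_s^2$, and put $l=s-n$. For large $J$ we have $0\le n\le\frac12\log_2\nu_s=o(J)$, so $\nu_l/K_l\to0$.

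In cases (a) and (b), $\kappa_j$ is an even integer for $j<s$. In case (c),
$$\sum_{l\le j<s}\operatorname{dist}(\kappa_j,2\mathbb Z)\le Cn2^n/\nu_s\to0.$$
Thus (4.3) holds for large $J$. By (4.4) and the maximality of $n$,
$$\rho(E_J)\ge c\,\Lambda_s/\nu_{s-n-1}-C.$$
In case (c), $\Lambda_s\asymp J^2$ and $\nu_{s-n-1}\asymp J$, which proves the claim.

In the other two cases, write $\nu_j=\nu2^{\lfloor g(J-j)\rfloor}$ with the appropriate concave function $g$. Since $n\le g(m)/2+C$,
$$\nu_{s-n-1}\le2\nu_s2^{(n+1)g'(m)}\le C\nu_s2^{g(m)g'(m)/2}.$$
For $t\le m/2$ we have $\nu_{s+t}\ge\frac12\nu_s2^{-tg'(m/2)}$. Since $g'(m/2)\le Cg'(m)$ and $mg'(m)\ge c$, this gives $\Lambda_s\ge c\nu_s/g'(m)$. Therefore
$$\rho(E_J)\ge c\,\frac{2^{-g(m)g'(m)/2}}{g'(m)}-C.$$
Case (a) follows from (3.8). In case (b), $g(m)g'(m)\to0$ and $1/g'(m)\asymp J$. □

## 5. Conclusion

Under (H1)–(H3) and for $\tau\le\tau_*$, the NSOR-smoothed V-cycle with schedule (1.3) has a level-independent convergence factor when $\alpha>\sqrt2$ and $\nu$ is large. Example 4.1 shows that these hypotheses allow no smaller threshold. They also do not guarantee convergence for arithmetic schedules, or for polynomial schedules of any degree $\alpha\ge1$ rounded as in Corollary 4.1(b).

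The lower bounds are asymptotic in $J$ and rely on a resonance between the levels. They do not exclude slower growth for other elements or for nonresonant schedules, and they do not apply directly to the solver of Ref. [14]. The case $\alpha=\sqrt2$ is not decided here.
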